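# ERROR ESTIMATES FOR REGRESSION WITH CONVEX COSTS ON DISCRETIZED FUNCTION SPACES WITHOUT M-BOUNDEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of vector-valued regression over a convex subset of an $N$-dimensional function space whose Christoffel function is bounded by $K$. For convex costs of regular, at most quadratic growth, $n\gtrsim K\log N$ samples give fast rates without truncation and without an $L_\infty$ bound on the search set. This was known for least squares, whereas results for quantile regression in general spaces require $n\gg KN$. We show that our condition is necessary and determine its counterpart for faster growing costs up to a logarithm. For sparse grids and hyperbolic crosses we obtain the minimax rate, including the power of the logarithm.

**Key words.** regression, convex cost functions, sampling error, Christoffel function, sparse grids

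**AMS subject classifications.** 62J02, 62G08, 41A25, 41A63

## 1. Introduction

Grid-based regression methods minimize an empirical cost over a ball $V_{h,b}$ of radius $b$ in an $N$-dimensional function space $V_h$. Common costs are the squared norm, the absolute value, and the pinball, Huber and $\epsilon$-insensitive losses. The usual error analysis assumes a fixed $L_\infty$ bound on the search set, called M-boundedness. The balls used by actual algorithms rarely have this property.

Bohn and Griebel [4] estimated the error without this assumption. They bound the discretization error by a best approximation error when $b$ is coupled to the mesh width, and the sampling error by covering numbers. Their constants grow with $b$. For the squared cost and mixed smoothness $s$, this lowers the rate from $n^{-2s/(2s+1)}$ to $n^{-2s/(2s+3)}$, up to logarithms. For other costs their sampling error decays only like $n^{-1/2}$.

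For the squared cost this loss is known to be avoidable. Let $K\ge N$ be the maximum of the Christoffel function of $V_h$. Matrix concentration shows that least squares is stable and has a variance of order $N/n$ once $n\gtrsim K\log N$, see [2], [9], and see [3] for sparse grids.

For other costs there is an obstacle. The risk is curved only near the true solution, while a function in $V_h$ with $L_2$ norm $\sqrt{N/n}$ can have height $\sqrt{KN/n}$. Accordingly, the analysis of series quantile regression in [1] requires $KN=o(n)$. For quantile regression with local bases, [6] requires $N^2=o(n)$, unless the problem decouples over the cells of a partition. These two papers also obtain uniform estimates and limit theorems, which we do not pursue. Other approaches clip the estimator [22], or verify a local curvature condition through an equivalence of $L_p$ norms on the search space [8]. Such an equivalence is not uniform in $N$ for splines or trigonometric polynomials. Subsampling results [7], [19] bound the sampling error relative to the whole risk, noise included. For the absolute value they give the order $\sqrt{K\log N/n}$.

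Our main result, Theorem 8, removes this obstacle. Suppose, for instance, that the cost has linear growth and that the risk is locally curved. Let $A$ be the discretization error. At fixed confidence and for $n\ge CK\log(2N)$, we prove

$$\mathscr E(f_{\mathscr Z_n,V_{h,b}})-\mathscr E(f_{V_{h,b}})\le C\left(A\sqrt{\frac{K\log (2N)}{n}}+\sqrt{\frac{AN}{n}}+\frac Nn\right).$$

Here $f_{\mathscr Z_n,V_{h,b}}$ is the estimator of [4], $f_{V_{h,b}}$ minimizes the risk $\mathscr E$ over the ball, and $C$ is independent of $b\in(0,\infty]$. If $K=\mathscr O(N)$, the same estimate holds for all growth orders between linear and quadratic. The theorem also covers faster growth, weaker or no curvature, and regularized problems with $N\gg n$. Neither the sample size condition nor the first term can be improved in general.

The main tool is a bound for a Gaussian process indexed by Huber functions, which holds for all thresholds at once. For the scalar powers $|u|^p$, such bounds are due to Talagrand [23] for $p=1$, Rudelson [20] for $p=2$, and Dai and Kosov [11] for all $0<p<2$. The bounds for non-homogeneous functions in [13], [16] carry further logarithms. Our argument is different from the polynomial lifting of [11] and allows vector-valued functions.

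Section 2 introduces the problem, and section 3 treats the bias. Section 4 contains the main estimate and lower bounds. We apply the results to sparse grids and hyperbolic crosses in section 5 and conclude in section 6.

## 2. Function regression

Let $T\subset\mathbb R^m$ be compact, and let $\rho$ be a probability measure on $T\times\mathbb R^d$ with marginal $\rho_T$ and $|\mathbf x|\le r$ almost surely. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L_{2,\rho_T}(T;\mathbb R^d)$ and $\|\cdot\|_\infty$ for the supremum norm. For a convex cost $\psi:\mathbb R^d\to[0,\infty)$ and independent samples $\mathscr Z_n=((\mathbf t_i,\mathbf x_i))_{i=1}^n$ from $\rho$, let

$$\mathscr E(f):=\int\psi(f(\mathbf t)-\mathbf x)\,d\rho,\qquad \mathscr E_{\mathscr Z_n}(f):=\frac1n\sum_{i=1}^n\psi(f(\mathbf t_i)-\mathbf x_i).$$

TABLE 1. *Notation.*

| Symbol | Meaning |
|---|---|
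| $V_h$ | normed subspace of $C(T;\mathbb R^d)$ of dimension $N$ |
| $V_{h,b}$ | centered closed ball of radius $b\in(0,\infty]$ in $V_h$ |
| $W$ | closed convex subset of $V_h$ containing $0$, e.g. $V_{h,b}$ |
| $\hat f$, $f_W$ | minimizers of $\mathscr E$ over all measurable functions and over $W$ |
| $f_{\mathscr Z_n,W}$ | any minimizer of $\mathscr E_{\mathscr Z_n}$ over $W$ |
| $\mathscr A(f)$ | overall error $\mathscr E(f)-\mathscr E(\hat f)$ |

A *gauge* is a nondecreasing function $\omega$ on $[0,\infty)$ which is concave or convex, equals $s$ for $s\le1$, and satisfies $\omega(2s)\le c_\omega\omega(s)$. We set

$$\Phi(u):=\omega(|u|)u,\qquad \Omega(u):=|\Phi(u)|,\qquad H_\tau(u):=|u|\min(|u|,\tau).$$

Throughout, we assume that for some gauge and some $c_0\ge1$

$$c_0^{-1}\Omega(u)-c_0\le\psi(u)\le c_0\Omega(u)+c_0\qquad\text{for all }u.\tag{1}$$

Every convex cost which is comparable to $|u|^p$ at infinity, $1\le p<\infty$, satisfies (1) with $\omega(s)=s\max(1,s)^{p-2}$. We speak of *linear growth* if $\omega(s)=\min(s,1)$. The cost need not be even or differentiable.

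Unless stated otherwise, constants $c,C>0$ depend only on $c_0,c_\omega,r$ and on the constant $B$ below. We often use $\Omega(u+u')\le C(\Omega(u)+\Omega(u'))$ and the analogous inequalities for $\omega$ and $H_\tau$.

LEMMA 1. *For $|u|\ge|u'|$ we have*

$$\tfrac12\omega(|u|)|u-u'|\le|\Phi(u)-\Phi(u')|\le c_\omega\,\omega(|u|)|u-u'|.\tag{2}$$

*Proof.* Let $w=\omega(|u|)$ and $w'=\omega(|u'|)$. The lower bound follows from

$$2\langle\Phi(u)-\Phi(u'),u-u'\rangle=(w+w')|u-u'|^2+(w-w')(|u|^2-|u'|^2).$$

For the upper bound, write $\Phi(u)-\Phi(u')=w(u-u')+(w-w')u'$. It suffices to show $(w-w')|u'|\le(c_\omega-1)w(|u|-|u'|)$. For concave $\omega$ this holds since $\omega(s)/s$ is nonincreasing and $c_\omega\ge2$. For convex $\omega$, compare the slopes on $[|u'|,|u|]$ and $[|u|,2|u|]$. ∎

Let $Q_{\mathbf t}(u):=\int\psi(u-\mathbf x)\,d\rho(\mathbf x|\mathbf t)$. This function is convex and coercive, so $\hat f$ exists, and we may assume that $\hat f(\mathbf t)$ minimizes $Q_{\mathbf t}$ for all $\mathbf t$. Define

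$$\sigma(f)^2:=\int\min(|f-\hat f|^2,1)\,d\rho_T.$$

LEMMA 2. *We have $\|\hat f\|_\infty\le C$. For $|\mathbf x|\le r$ and $|u|\ge|u'|$,*

$$|\psi(\hat f(\mathbf t)+u-\mathbf x)-\psi(\hat f(\mathbf t)+u'-\mathbf x)|\le C(1+\omega(|u|))|u-u'|.\tag{3}$$

*For all $f$ and $0<\tau<\infty$,*

$$\int\Omega(f-\hat f)\,d\rho_T\le C(\sigma(f)^2+\mathscr A(f)),\qquad\int H_\tau(f-\hat f)\,d\rho_T\le C(\sigma(f)^2+\tau\mathscr A(f)).\tag{4}$$

*Proof.* By (1), $c\,\Omega-C\le Q_{\mathbf t}\le C\Omega+C$, which bounds $\hat f$. The Lipschitz constant of the nonnegative convex function $\psi$ on the ball of radius $s$ is at most $s^{-1}\max_{|w|\le2s}\psi(w)$. Taking $s=|u|+C$ gives (3).

The difference $Q_{\mathbf t}(\hat f(\mathbf t)+u)-Q_{\mathbf t}(\hat f(\mathbf t))$ is nonnegative, and it is at least $c\,\Omega(u)$ when $|u|$ exceeds a constant $M\ge1$. For such $u$ we also have $H_\tau(u)\le\tau\Omega(u)$. For $|u|\le M$, both $\Omega(u)$ and $H_\tau(u)$ are at most $C\min(|u|^2,1)$. Integration gives (4). ∎

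We describe curvature by an exponent $\beta\in[0,1]$ such that

$$\sigma(f)^2\le B\,\mathscr A(f)^\beta\qquad\text{for all }f\in W.\tag{5}$$

This is a truncated form of the usual Bernstein condition of learning theory. With $0^0:=1$, it always holds for $\beta=0$ and $B=1$. By convexity, it holds for $\beta=1$ if the left inequality in

$$B^{-1}|u|^2\le Q_{\mathbf t}(\hat f(\mathbf t)+u)-Q_{\mathbf t}(\hat f(\mathbf t))\le B|u|^2,\qquad|u|\le1,\tag{6}$$

is valid for almost all $\mathbf t$. This is the case for every $\rho$ if $\psi(u)=|u|^p$ with $1<p\le2$.

For $d=1$, $Q_{\mathbf t}''$ is the convolution of $\psi''$ with the conditional distribution. Hence (6) holds for the absolute value and the pinball and Huber losses if, uniformly in $\mathbf t$, the conditional density is bounded above and is bounded below near $\hat f(\mathbf t)$. For the $\epsilon$-insensitive loss, a lower bound near $\hat f(\mathbf t)\pm\epsilon$ suffices instead. Note that (6) does not involve $V_h$.

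## 3. The bias

The bias, or discretization error, is $\mathscr A(f_W)$. We first record an elementary variant of [4, Theorem 6] whose constant does not depend on $b$. Let $\|f\|_{V_h}\le c(h)\|f\|_2$ on $V_h$, and put $E_h:=\inf_{f\in V_h}\|f-\hat f\|_2$.

PROPOSITION 3. *Let $\omega$ be concave and $c(h)\|\hat f\|_2\le b\le\infty$. Then $\mathscr A(f_{V_{h,b}})\le CE_h$. If the right inequality in (6) holds, then $\mathscr A(f)\le C\|f-\hat f\|_2^2$ for all $f$, and $\mathscr A(f_{V_{h,b}})\le CE_h^2$.*

*Proof.* By (3), the difference in (6) is at most $C(|u|+|u|^2)$ for all $u$. Under the right inequality in (6), it is therefore at most $C|u|^2$ for all $u$. As in [4, Lemma 5], the orthogonal projection of $\hat f$ onto $V_h$ has $L_2$ norm at most $\|\hat f\|_2$ and thus lies in $V_{h,b}$. Since $E_h\le\|\hat f\|_2\le C$, the claims follow. ∎

## 4. The sampling error

We now estimate $\mathscr E(f_{\mathscr Z_n,W})-\mathscr E(f_W)$. We begin with Gaussian averages over fixed points, then prove the main theorem, and finally discuss its sharpness.

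### 4.1. Gaussian averages

Fix $\mathbf t_1,\dots,\mathbf t_n$ and write $y_i:=y(\mathbf t_i)$. Let $\mu\ge\sum_i\delta_{\mathbf t_i}$ be a finite measure on $T$, and let $\bar q\ge0$ be a quadratic form on $V_h$ such that

$$\|y\|^2:=\int|y|^2d\mu+\bar q(y)$$

defines a Euclidean norm. Let $G$ be a standard Gaussian vector in $(V_h,\|\cdot\|)$, and assume $\mathbb E|G(\mathbf t)|^2\le\kappa$ for all $\mathbf t$. Then $\|y\|_\infty\le\sqrt\kappa\|y\|$. For a parameter $\Lambda\ge1$, set

$$\ell:=\log(3\Lambda N),\qquad\lambda:=\sqrt{\Lambda\kappa\ell},\qquad s_0:=\sqrt{8\kappa\ell}.$$

We use the following standard facts [17], [24], [27].

- **Comparison.** If centered Gaussian processes satisfy $\mathbb E(X_y-X_z)^2\le\mathbb E(Y_y-Y_z)^2$ for all $y,z$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Sudakov's inequality.** An $\epsilon$-separated set $\mathscr N\subset V_h$ satisfies $\epsilon\sqrt{\log|\mathscr N|}\le C\,\mathbb E\max_{z\in\mathscr N}\langle G,z\rangle$.
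- **Dual Sudakov inequality.** For a seminorm $p$ and $k\ge0$, the unit ball is a union of at most $\exp(2^k)$ sets of $p$-diameter at most $C2^{-k/2}\mathbb Ep(G)$.
- **Concentration.** If $Y_1,\dots,Y_M$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\operatorname{Var}Y_j\le L^2$ and $\mathbb E\max_jY_j\le\max_j\mathbb EY_j+L\sqrt{2\log M}$.
- **Generic chaining.** Let $X$ be a centered Gaussian process on $F$ with canonical distance $D$. If $F_k\subset F$, $|F_0|=1$ and $\log|F_k|\le2^{k+1}$, then $\mathbb E\sup_FX\le C\sup_{y\in F}\sum_{k\ge0}2^{k/2}D(y,F_k)$.

A centered Gaussian vector $Y$ with $\mathbb E|Y|^2\le\kappa$ satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$ and, by Jensen's inequality, $\mathbb E\exp(|Y|^2/4\kappa)\le\sqrt2$. The Cauchy–Schwarz inequality gives $\mathbb E|Y|^21_{|Y|>s_0}\le3e^{-\ell}\,\mathbb E|Y|^2$. Since $\mathbb E\int|G|^2d\mu\le N$, we obtain

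$$\mathbb E\int|G|^21_{|G|>s_0}\,d\mu\le1/\Lambda.\tag{7}$$

For $u\in L_2(\mu)$, define $\Pi u\in V_h$ by $\langle\Pi u,z\rangle=\int\langle u,z\rangle d\mu$ for all $z\in V_h$. Let

$$U:=\{\Pi u:\|u\|_{L_1(\mu)}\le1,\ \|u\|_{L_2(\mu)}\le\sqrt\kappa\},\qquad\|z\|_*:=\sup_{y\in U}\langle z,y\rangle.$$

Let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussian vectors in $\mathbb R^d$. For $\mathbf a\in\mathbb R^n$, define $\Xi_{\mathbf a}\in V_h$ by $\langle\Xi_{\mathbf a},y\rangle=\sum_ia_i\langle\gamma_i,y_i\rangle$, and put $\Xi:=\Xi_{(1,\dots,1)}$. Then

$$\mathbb E\|\Xi_{\mathbf a}\|^2=\sum_ia_i^2\,\mathbb E|G_i|^2\le\kappa|\mathbf a|^2,\qquad\mathbb E\|\Xi\|_*\le\mathbb E\|G\|_*\le s_0+\sqrt\kappa\le C\lambda.\tag{8}$$

Here we used comparison, split $G$ at height $s_0$, and applied (7).

Set $R_\tau(y):=\int H_\tau(y)\,d\mu+\bar q(y)$. The first lemma separates the peaks of a function from the rest. Projecting the peaks back to the space follows the treatment of $\ell_1$ in [10], [23].

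LEMMA 4. *Let $y\in V_h$, $0<\tau<\infty$, $R=R_\tau(y)$ and $y^\sharp:=\Pi(y1_{|y|>\tau})$. Then*

$$\|y\|\le\max(\sqrt R,\sqrt\kappa R/\tau),\qquad y^\sharp\in(R/\tau)U,\qquad\|y-y^\sharp\|\le\sqrt R.$$

*In particular, $\langle z,y\rangle\le\|z\|\sqrt R+\|z\|_*R/\tau$ for all $z\in V_h$.*

*Proof.* If $\|y\|_\infty\le\tau$, then $\|y\|^2=R$ and $y^\sharp=0$. Otherwise $\|y\|^2\le\|y\|_\infty R/\tau\le\sqrt\kappa\|y\|R/\tau$. Thus $y1_{|y|>\tau}$ has $L_2(\mu)$ norm at most $\|y\|\le\sqrt\kappa R/\tau$, and its $L_1(\mu)$ norm is at most $R/\tau$. Finally, with the bilinear form of $\bar q$,

$$\langle y-y^\sharp,z\rangle=\int_{|y|\le\tau}\langle y,z\rangle d\mu+\bar q(y,z)\le\sqrt R\,\|z\|.\qquad∎$$

The next lemma is a variant of estimates in [12], [18], [20]. Its proof uses the interpolation and contraction ideas of van Handel [26].

LEMMA 5. *Let $\omega$ be convex. Suppose that all $y\in F\subset V_h$ satisfy $\int\Omega(y)d\mu+\bar q(y)\le R$ and $\omega(|y_i|)\le\Lambda|y_i|$ for all $i$. Then*

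$$\mathbb E\sup_{y\in F}\sum_i\langle\gamma_i,\Phi(y_i)\rangle\le C\lambda R.$$

*Proof.* Let $w(y):=\Lambda^{-1/2}(\omega(|y_i|))_{i\le n}$ and $J(y):=\|y\|^2+|w(y)|^2$. Then $J\le2R$ on $F$. After doubling $R$ and enlarging $F$, we may assume

$$F=\{y:J(y)\le R,\ \omega(|y_i|)\le\Lambda|y_i|\text{ for all }i\}.$$

This set is compact and convex, since $\omega(s)/s$ is nondecreasing. On $F$ we have $0\le w_i(y)\le\sqrt{\Lambda\kappa R}$. Define

$$D(y,z)^2:=\sum_i|\Phi(y_i)-\Phi(z_i)|^2,\qquad\varrho(y,z)^2:=\|y-z\|^2+|w(y)-w(z)|^2.$$

For $z,z'\in F$ with midpoint $\bar z$, the convexity of each $w_i$ and (2) give

$$J(z)+J(z')-2J(\bar z)\ge\tfrac12\varrho(z,z')^2,\qquad D(z,\bar z)\le c_\omega D(z,z').\tag{9}$$

In particular, $\varrho^2\le4R$ on $F$.

*Local nets.* Let $F(z,\varsigma):=\{y\in F:\varrho(y,z)\le\varsigma\}$ for $z\in F$, and consider the seminorm

$$p(v):=\sup_{y\in F(z,\varsigma)}\Big(\sum_iw_i(y)^2|v_i|^2\Big)^{1/2}.$$

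By (2), $D(y,y')\le C\sqrt\Lambda\,p(y-y')$ on $F(z,\varsigma)$. Writing $w(y)=w(z)+(w(y)-w(z))$, we get

$$p(G)\le\Big(\sum_iw_i(z)^2|G_i|^2\Big)^{1/2}+\varsigma s_0+\sqrt{\Lambda\kappa R}\Big(\sum_i|G_i|^21_{|G_i|>s_0}\Big)^{1/2}.$$

Hence $\mathbb Ep(G)\le2\sqrt{\kappa R}+\varsigma s_0$ by (7). The set $F(z,\varsigma)$ lies in a Euclidean ball of radius $\varsigma$. By the dual Sudakov inequality, it contains a $D$-net with at most $\exp(2^k)$ points and radius

$$C2^{-k/2}\sqrt\Lambda\,\varsigma(\sqrt{\kappa R}+\varsigma s_0)\le C_12^{-k/2}\lambda(\varsigma^2+R/\ell).\tag{10}$$

*Centers.* For $k\ge-2$, let $\alpha_k:=c_12^{k/2}/\lambda$, with $c_1$ fixed below. Let $\pi_ky$ attain the minimum in

$$\mathbb K_k(y):=\min_{z\in F}\big(J(z)+\alpha_kD(y,z)\big),\qquad y\in F.$$

The function $\mathbb K_k$ takes values in $[0,R]$, increases with $k$, and is $\alpha_k$-Lipschitz with respect to $D$. Therefore $\Delta_k:=\mathbb K_k-\mathbb K_{k-2}$ is $2\alpha_k$-Lipschitz and $\sum_{k\ge0}\Delta_k(y)\le2R$. Testing $\mathbb K_{k-2}(y)$ with $\pi_ky$ gives $\alpha_kD(y,\pi_ky)\le2\Delta_k(y)$.

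Let $z=\pi_ky$ and $z'=\pi_ky'$. By minimality, $J(z)-J(\bar z)\le\alpha_kD(z,\bar z)$, and likewise for $z'$. With (9) and the triangle inequality, this yields

$$\varrho(\pi_ky,\pi_ky')^2\le4c_\omega\alpha_kD(z,z')\le20c_\omega\big(\Delta_k(y)+\alpha_kD(y,y')\big).\tag{11}$$

*Chaining.* Let $k_0:=\lceil\log_2(\Lambda N^2)\rceil\le C\ell$ and $F_0:=\{0\}$. For $k<k_0$, let $F_{k+1}$ be the union of the nets (10) of the sets $F(\pi_ky',\varsigma)$, where $y'\in F_k$ and $\varsigma^2\in\{4R2^{-j}:0\le j\le k\}$. By induction, $\log|F_k|\le2^{k+1}$.

Fix $y\in F$, put $u_k:=\alpha_kD(y,F_k)$, and let $y'\in F_k$ be closest to $y$. By (11), $\pi_ky\in F(\pi_ky',\varsigma)$ for one of the above radii with

$$\varsigma^2\le40c_\omega(\Delta_k(y)+u_k)+4R2^{-k}.$$

By (10), $u_{k+1}\le2\sqrt2\,\Delta_k(y)+\sqrt2c_1C_1(\varsigma^2+R/\ell)$. For small enough $c_1$ this becomes

$$u_{k+1}\le\tfrac12u_k+C\big(\Delta_k(y)+R2^{-k}+R/\ell\big).$$

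Moreover, $u_0\le c_1R$ because $D(y,0)^2\le\Lambda\kappa R^2$. Summing gives $\sum_{k\le k_0}u_k\le CR$, that is, $\sum_{k\le k_0}2^{k/2}D(y,F_k)\le C\lambda R$.

For $k>k_0$, let $F_k$ be a maximal $2N\sqrt R\,2^{-k}$-separated subset of $F$ in the norm $\|\cdot\|$. A volume comparison gives $|F_k|\le\exp(2^k)$. Since $D(y,y')\le c_\omega\Lambda\sqrt{\kappa R}\|y-y'\|$, these levels contribute at most $C\Lambda\sqrt\kappa RN2^{-k_0/2}\le C\lambda R$. Generic chaining completes the proof. ∎

We now come to the central estimate. For $0<\tau\le\infty$, let $X_\tau(y):=\sum_i\min(|y_i|,\tau)\langle\gamma_i,y_i\rangle$.

LEMMA 6. *The nonnegative random variable*

$$\Theta:=\sup_{0<\tau\le\infty}\ \sup_{y\in V_h\setminus\{0\}}\frac{X_\tau(y)}{R_\tau(y)}$$

*satisfies $\mathbb E\Theta\le C\lambda$.*

*Proof.* We have $X_\tau(\tau y)=\tau^2X_1(y)$ and $R_\tau(\tau y)=\tau^2R_1(y)$, and the case $\tau=\infty$ follows by a limit. It therefore suffices to treat $\tau=1$. The map $\Phi_1(u):=\min(|u|,1)u$ is $2$-Lipschitz by (2). We first show that for every $R>0$

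$$\mathbb E\sup_{R_1(y)\le R}X_1(y)\le C\lambda R.\tag{12}$$

Let $\mathscr N$ be a maximal $\sqrt R$-separated subset of $RU$. Sudakov's inequality and (8) give $\sqrt{R\log|\mathscr N|}\le C\lambda R$. By Lemma 4, the balls of radius $2\sqrt R$ around $\mathscr N$ cover $\{R_1\le R\}$. We discard the centers whose balls miss this set. For every remaining center $z$, the vector $\mathbf a=(\min(|z_i|,1))_i$ satisfies $|\mathbf a|\le3\sqrt R$. By comparison,

$$\mathbb E\max_{z\in\mathscr N}X_1(z)\le2R\,\mathbb E\|G\|_*\le C\lambda R.$$

Let $Y_z:=\sup_{\|v\|\le2\sqrt R}(X_1(z+v)-X_1(z))$. Applying (2) to the gauges $\min(s,1)$ and $s$, we find

$$|\Phi_1(z_i+v_i)-\Phi_1(z_i+v_i')|\le2a_i|v_i-v_i'|+4\big||v_i|v_i-|v_i'|v_i'\big|.$$

We compare with a sum of two independent processes and use (8) and Lemma 5 for $\omega(s)=s$. This gives

$$\mathbb EY_z\le C\sqrt R\,\mathbb E\|\Xi_{\mathbf a}\|+C\,\mathbb E\sup_{\|v\|^2\le4R}X_\infty(v)\le C\lambda R.$$

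Each $Y_z$ is a $4\sqrt R$-Lipschitz function of $(\gamma_i)_i$. By concentration, $\mathbb E\max_zY_z\le C\lambda R$, which proves (12).

To pass to all levels at once, put $r_j:=2^j/\kappa$ for $j\ge1$ and

$$Z_j:=r_j^{-1}\sup_{R_1(y)\le r_j}\big(X_1(y)-\langle\Xi,y^\sharp\rangle\big)\ge0.$$

By (12), (8) and Lemma 4, $\mathbb EZ_j\le C\lambda$. Since $|\Phi_1(u)-u|^2\le H_1(u)$ and $\|y-y^\sharp\|^2\le r_j$, we have $\sum_i|\Phi_1(y_i)-y_i^\sharp|^2\le4r_j$. Concentration gives $\operatorname{Var}Z_j\le4/r_j$, and thus

$$\mathbb E\sup_jZ_j\le C\lambda+\Big(\sum_j4/r_j\Big)^{1/2}\le C\lambda.$$

If $r_j/2<R_1(y)\le r_j$, then $X_1(y)/R_1(y)\le2Z_j+\|\Xi\|_*$. If $R_1(y)\le1/\kappa$, then $\|y\|_\infty\le1$ by Lemma 4, and the quotient equals $X_\infty(y/\|y\|)$. Lemma 5 bounds the expected supremum of the latter by $C\lambda$. ∎

Concave gauges are mixtures of Huber gauges, so we can now treat all gauges.

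PROPOSITION 7. *Let $\int\Omega(y)d\mu+\bar q(y)\le R$ on $F\subset V_h$, and let $e_1,\dots,e_n\in\mathbb R^d$. If $\omega$ is convex, assume that $\omega(s)\le\Lambda s$ for $s=|e_i|$ and $s=|y_i|$, for all $i$ and $y\in F$. Then*

$$\mathbb E\sup_{y\in F}\sum_i\langle\gamma_i,\Phi(y_i)\rangle\le C\lambda R,\qquad\mathbb E\sup_{y\in F}\sum_i\omega(|e_i|)\langle\gamma_i,y_i\rangle\le C\lambda\Big(R+\sum_i\Omega(e_i)\Big).$$

*Proof.* For convex $\omega$, the first bound is Lemma 5. The second follows from (8), $\|y\|^2\le R$ and $\omega(|e_i|)^2\le\Lambda\Omega(e_i)$.

For concave $\omega$, let $\nu$ be the probability measure on $[1,\infty]$ with $\nu((s,\infty])=\omega'(s+)$. Then $\omega(s)=\int\min(s,\tau)\,d\nu(\tau)$ and $\int R_\tau(y)\,d\nu\le R$ on $F$. The first process equals $\int X_\tau(y)\,d\nu\le\Theta R$, and Lemma 6 applies.

The second process equals $\int\langle\Xi_{\mathbf a^\tau},y\rangle d\nu$ with $a_i^\tau:=\min(|e_i|,\tau)$. By Lemma 4, or by the Cauchy–Schwarz inequality if $\tau=\infty$,

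$$\langle\Xi_{\mathbf a^\tau},y\rangle\le\kappa^{-1/2}\|\Xi_{\mathbf a^\tau}\|^2+(\sqrt\kappa+\Theta')R_\tau(y),\qquad\Theta':=\sup_{\tau<\infty}\|\Xi_{\mathbf a^\tau/\tau}\|_*.$$

By (8), $\int\mathbb E\|\Xi_{\mathbf a^\tau}\|^2d\nu\le\kappa\sum_i\Omega(e_i)$. Now order the indices so that $|e_i|$ decreases. Each $\mathbf a^\tau/\tau$ is then a convex combination of vectors $(1,\dots,1,0,\dots,0)$. Thus $\Theta'$ is at most the largest seminorm of a partial sum of $\Xi$. Lévy's inequality for sums of independent symmetric vectors [17] gives $\mathbb E\Theta'\le2\,\mathbb E\|\Xi\|_*\le C\lambda$. ∎

### 4.2. The main estimate

Let $q\ge0$ be a quadratic form on $V_h$ such that $q\le\zeta\le1$ on $W$ and $\|f\|_q^2:=\|f\|_2^2+q(f)$ defines a norm. For an orthonormal basis $(\varphi_j)$ with respect to this norm, put

$$K:=\max\Big(1,\sup_{\mathbf t}\sum_j|\varphi_j(\mathbf t)|^2\Big),\qquad N_q:=\sum_j\|\varphi_j\|_2^2,\qquad\Lambda:=\max\Big(1,\frac{\omega(\sqrt K)}{\sqrt K}\Big).$$

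Then $N_q\le\min(N,K)$. The basic choice is $q=0$ and $\zeta=0$, where $N_q=N$ and $K$ is the maximum of the Christoffel function. A nonzero $q$ exploits the norm constraint, see section 5.2. We have $\Lambda=1$ for concave gauges and $\Lambda K=K^{p/2}$ for growth of order $p>2$.

THEOREM 8. *Assume (1) and (5). Let $0<\delta\le1/2$ and*

$$A:=\mathscr E(f_W)-\mathscr E(\hat f)+\zeta,\qquad\theta^2:=\frac{\Lambda K\log(2\Lambda N/\delta)}{n}.$$

*If $\theta\le c$, then with probability at least $1-\delta$ every empirical minimizer satisfies*

$$\mathscr E(f_{\mathscr Z_n,W})-\mathscr E(f_W)\le C\Big(\theta A+\sqrt{A^\beta\varepsilon}+\varepsilon^{\frac1{2-\beta}}\Big).\tag{13}$$

*Here we may take*

- *(a) $\varepsilon=\dfrac{N_q+\log(1/\delta)}n$ if $\psi$ has linear growth;*
- *(b) $\varepsilon=\dfrac{N_q+\log(1/\delta)}n+\Big(\dfrac{\Lambda K\log(1/\delta)}n\Big)^2$ if $\beta=1$;*
- *(c) $\varepsilon=\theta^2$ in all cases.*

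*In particular, $\mathscr A(f_{\mathscr Z_n,W})\le C(A+\varepsilon^{1/(2-\beta)})$. The constants depend only on $c_0,c_\omega,r$ and $B$.*

*Proof.* Write $g:=f_W$ and $e:=g-\hat f$. For $0<\eta\le1$, let

$$F:=\{f-g:f\in W,\ \mathscr E(f)\le\mathscr E(g)+\eta\},\qquad a:=A+\eta,\qquad v:=a^\beta,\qquad\tau:=v/a.$$

Since $0\in W$, we have $a\le C$, and hence $a\le Cv$ and $v\le C$. We estimate

$$Z:=\sup_{y\in F}\Big(\int\mathscr L_y\,d\rho-\frac1n\sum_i\mathscr L_y(\mathbf t_i,\mathbf x_i)\Big),\qquad\mathscr L_y:=\psi(g+y-\mathbf x)-\psi(g-\mathbf x).$$

*Size of $F$.* By (4), (5) and $q(y)\le4\zeta$, every $y\in F$ satisfies

$$\int\big(\Omega(e)+\Omega(y)+H_\tau(y)\big)d\rho_T+q(y)\le Cv.\tag{14}$$

Lemma 4, applied with $\mu=\rho_T$, $\bar q=q$, $\kappa=K$ and no sample points, gives

$$\|y\|_q\le C(\sqrt v+\sqrt Ka),\qquad\|y\|_\infty\le C(\sqrt{Kv}+Ka).\tag{15}$$

We also claim that, pointwise,

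$$\Omega(e)+\Omega(y)\le C\Lambda K,\qquad(\omega(|e|)+\omega(|y|))^2|y|^2\le C\Lambda Kv\,(\Omega(e)+\Omega(y)).\tag{16}$$

Let $\omega$ be concave, so that $\omega(s)/s\le1$ is nonincreasing. For $f\in V_h$ and $S=\|f\|_\infty>0$,

$$S\omega(S)\le\frac{\omega(S)}SK\|f\|_q^2\le K\Big(\int\Omega(f)\,d\rho_T+q(f)\Big).$$

Thus $\Omega(y)\le CKv$ and $\Omega(g)\le CK$. Moreover, $\omega(|e|)^2|y|^2\le\Omega(y)\max(\Omega(e),\Omega(y))$, and (16) follows.

Let $\omega$ be convex, so that $\Omega(u)\ge|u|^2$. Then (14) gives $|y|^2\le CKv$ and $|e|^2\le CK$. We have $\omega(s)\le C\Lambda s$ for $s\le C\sqrt K$, and (16) follows again.

*Expectation of $Z$.* Put $\chi=0$ for linear growth and $\chi=1$ otherwise. By (2) and (3),

$$|\mathscr L_y-\mathscr L_{y'}|\le C\big(|y-y'|+\chi\,\omega(|e|)|y-y'|+\chi|\Phi(y)-\Phi(y')|\big).\tag{17}$$

Gaussian symmetrization [17] and comparison yield $n\,\mathbb EZ\le C(S_1+\chi S_2+\chi S_3)$, where

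$$S_1:=\mathbb E\sup_F\sum_i\langle\gamma_i,y_i\rangle,\quad S_2:=\mathbb E\sup_F\sum_i\omega(|e_i|)\langle\gamma_i,y_i\rangle,\quad S_3:=\mathbb E\sup_F\sum_i\langle\gamma_i,\Phi(y_i)\rangle.$$

Given the sample, we apply section 4.1 with

$$\mu:=\sum_i\delta_{\mathbf t_i}+n\rho_T,\qquad\bar q:=nq,$$

and with $C\Lambda$ in place of $\Lambda$. A similar enlargement, by a second sample, is used in [11]. Since $\|y\|^2\ge n\|y\|_q^2$, we have $\mathbb E|G(\mathbf t)|^2\le n^{-1}\sum_j|\varphi_j(\mathbf t)|^2$. So $\kappa=K/n$ is admissible for every sample, and $\lambda\le C\theta$. Averaging (8) over the sample gives $\mathbb E\|\Xi\|^2\le N_q$.

Let $S_0:=\mathbb E\sup_F\sum_i\Omega(y_i)$, which is finite by (15). As $\Omega=|\Phi|$, symmetrization, comparison, (14) and Proposition 7 give

$$S_0\le Cnv+CS_3\le Cnv+C\theta(S_0+nv).$$

For small $\theta$ we conclude that $S_0\le Cnv$. Proposition 7 then gives $S_2+S_3\le C\theta nv$.

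The same argument for $H_\tau$, with Lemma 6 in place of Proposition 7, shows $\mathbb E\sup_FR_\tau(y)\le Cnv$. By Lemma 4, (8) and the Cauchy–Schwarz inequality, $S_1\le C\sqrt{N_qnv}+C\theta nv/\tau$. Altogether,

$$\mathbb EZ\le C\big(\sqrt{vN_q/n}+\theta a+\chi\theta v\big).$$

*Deviation of $Z$.* Let $\xi:=\log(1/\delta)/n$. Talagrand's inequality in the form of Bousquet [5] implies that, with probability at least $1-\delta$,

$$Z\le2\,\mathbb EZ+\sqrt{2\xi}\,\sup_F\|\mathscr L_y\|_{L_2(\rho)}+3\xi\sup_F\|\mathscr L_y\|_{L_\infty(\rho)}.$$

From (14)–(17) with $y'=0$ we obtain

$$\|\mathscr L_y\|_{L_2(\rho)}\le C(\sqrt v+\sqrt Ka+\chi\sqrt{\Lambda K}\,v),\qquad\|\mathscr L_y\|_{L_\infty(\rho)}\le C(\sqrt{Kv}+Ka+\chi\Lambda K\sqrt v).$$

Since $\Lambda K\xi\le\theta^2\le1$, it follows that

$$Z\le C\Big(\theta a+\sqrt{v(N_q/n+\xi)}+\chi\theta v+\chi\Lambda K\xi\sqrt v\Big)\le C_2\big(\theta a+\sqrt{a^\beta\varepsilon}\big).$$

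The last step uses $\chi=0$ in case (a) and $v=a$ in case (b). In case (c) it uses $v\le C$ and $N_q/n+\xi\le2\theta^2$.

*Localization.* Choose $\eta:=C_3(\theta A+\sqrt{A^\beta\varepsilon}+\varepsilon^{1/(2-\beta)})$ with $C_3\ge1$. Then $\sqrt{\eta^\beta\varepsilon}\le\eta/\sqrt{C_3}$, and so

$$Z\le C_2\big(C_3^{-1}+C_3^{-1/2}+\theta\big)\eta.$$

We first fix $C_3$ large and then $c$ small, so that $Z<\eta$. Since $\varepsilon\le3\theta^2$, a small $c$ also ensures $\eta\le1$.

Suppose that $\mathscr E(f_{\mathscr Z_n,W})>\mathscr E(g)+\eta$. Some $f$ on the segment from $g$ to $f_{\mathscr Z_n,W}$ then has $\mathscr E(f)=\mathscr E(g)+\eta$. By convexity, $\mathscr E_{\mathscr Z_n}(f)\le\mathscr E_{\mathscr Z_n}(g)$. This gives $Z\ge\eta$, a contradiction, and (13) is proved. The last assertion follows from Young's inequality. ∎

### 4.3. Lower bounds

We now show that the condition on $\theta$ and the term $\theta A$ are needed. The use of a rarely sampled point in (ii) is as in [21].

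PROPOSITION 9. *Let $d=1$, $q=0$, $W=V_h$ and $\psi(0)=0<\psi(-r)$. Let $K\ge4N$. In each of the following cases there are $\rho$ and an $N$-dimensional $V_h$ with Christoffel function at most $K$ such that, with probability at least $1/2$, the stated bound holds for every empirical minimizer.*

*(i) If $N\ge2$ and $n\le\frac14K\log N$, the sampling error exceeds any prescribed number.*

*(ii) If $N=1$, the sampling error is at least $c\sqrt K\omega(\sqrt K)/n-C$, where $c$ may depend on $\psi$.*

*(iii) Let $\psi(u)=|u|$, $0<A\le r/2$, $N$ sufficiently large and $n\ge K\log N$. Then the bias equals $A$, (5) holds with $\beta=B=1$, and the sampling error is at least $\frac19A\sqrt{K\log N/n}$.*

*Proof.* We use measures supported on $\{0,\dots,N\}$ and extend functions to $[0,N]$ by linear interpolation. This does not increase the maximum of the Christoffel function. The response is $x_0$ at the point $0$ and is $0$ elsewhere, so $\mathscr E(\hat f)=0$.

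In (i) and (iii), each point $j\ge1$ has mass $1/K$, and $0$ has mass $m_0=1-N/K\ge3/4$. Let

$$V_h:=\Big\{f:f(0)=\alpha\sum_{j\ge1}f(j)\Big\},\qquad\alpha>0.$$

The Christoffel function at an atom is at most its inverse mass, hence at most $K$. Let $n_j$ be the number of samples at $j$. These counts are negatively associated [14], so $\mathbb P[\min_{j\ge1}n_j>k]\le\mathbb P[n_1>k]^N$.

(i) Let $x_0=r$. We have $\mathbb P[n_1=0]\ge e^{-2n/K}\ge N^{-1/2}$. With probability at least $1-\frac14-e^{-\sqrt N}\ge\frac12$, the point $0$ is sampled and some other point is not. The minimal empirical cost is then zero. Every minimizer has $\psi(f(0)-r)=0$, so $|f(0)|\ge c$ and $\max_{j\ge1}|f(j)|\ge c/(\alpha N)$. Its risk tends to infinity as $\alpha\to0$, while $\mathscr E(f_W)\le\psi(-r)$.

(ii) Let $x_0=r$, give the point $1$ mass $1/(2n)$, and let $V_h=\{f:f(1)=\sqrt{K/2}\,f(0)\}$. The Christoffel function is at most $K$. With probability at least $1/2$, only $0$ is sampled. Every minimizer then has $|f(1)|\ge c\sqrt K$, and (1) gives the claim.

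(iii) Let $\vartheta^2:=K\log N/(72n)$, $x_0:=A/m_0$ and $\alpha:=(1-\vartheta)/(Km_0)$. Condition (5) holds because $\mathscr A(f)=\int|f-\hat f|\,d\rho_T$. On $V_h$,

$$\mathscr E(f)=\frac1K\sum_{j\ge1}|f(j)|+\Big|A-\frac{1-\vartheta}K\sum_{j\ge1}f(j)\Big|\ge A=\mathscr E(0).$$

For a given value $f(0)=s$, the minimum of $n\mathscr E_{\mathscr Z_n}(f)$ is $\alpha^{-1}|s|\min_{j\ge1}n_j+n_0|s-x_0|$. If $\min_{j\ge1}n_j<\alpha n_0$, every minimizer therefore has $f(0)=x_0$, and so $\mathscr E(f)\ge A/(1-\vartheta)\ge A+\vartheta A$.

It remains to bound the probability of this event. By [15], a binomial variable with parameters $n$ and $p\le1/2$ is at most $(1-t)np$ with probability at least $\exp(-9t^2np)$, provided $0<t\le1/2$ and $t^2np\ge3$. For $t=2\vartheta$ and $p=1/K$, this probability is at least $N^{-1/2}$. Thus $\min_{j\ge1}n_j\le(1-2\vartheta)n/K$, except with probability $e^{-\sqrt N}$. By Chebyshev's inequality, $n_0\ge(1-\vartheta)m_0n$, except with probability $1/(\vartheta^2n)=72/(K\log N)$. These two events imply $\min_{j\ge1}n_j<\alpha n_0$. ∎

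The examples have finitely many possible samples, so they also apply to $V_{h,b}$ for all large $b$. At fixed confidence, the sample size condition of Theorem 8 is thus sharp in the worst case for concave gauges, and sharp up to the logarithm for convex ones. For constant $A$, the bound in (iii) exceeds the last two terms of (13) by a factor of order at least $\sqrt{\log N}$.

## 5. Examples

We revisit the two examples of [4], now for any cost with a concave gauge. Let $d=1$, assume (6), and let $\rho_T$ have a Lebesgue density between two positive constants. The regularization norm is that of the Sobolev space $H^1_{\rm mix}$ of dominating mixed smoothness, and we assume $\hat f\in H^s_{\rm mix}$. Constants may now also depend on $m$, $s$, the density bounds and $\|\hat f\|_{H^s_{\rm mix}}$. For large $n$, we choose an integer $L_*$ and define $\varepsilon_n$ by

$$2^{(2s+1)L_*}\asymp\frac n{(\log n)^{m-1}},\qquad\varepsilon_n:=\Big(\frac{(\log n)^{m-1}}n\Big)^{\frac{2s}{2s+1}}\asymp2^{-2sL_*}\asymp\frac{2^{L_*}L_*^{m-1}}n.$$

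### 5.1. Piecewise linear functions on sparse grids

Let $T=[0,1]^m$. Let $P_l$ be the $L_2(0,1)$-orthogonal projection onto the linear splines of mesh width $2^{-l}$, with $P_{-1}=0$, and let $P_{\mathbf l}^\Delta:=\bigotimes_j(P_{l_j}-P_{l_j-1})$. The sparse grid space $V_h$ of level $L$ from [4] is the sum of the ranges of $P^\Delta_{\mathbf l}$ over an index set between $\{|\mathbf l|_1\le L\}$ and $\{|\mathbf l|_1\le L+m-1\}$. We allow any radius $c(h)\|\hat f\|_2\le b\le\infty$, which includes the choice of [4].

**Discretization error.** For $0<s<2$, Jackson's inequality and real interpolation between $L_2$ and $H^2$ give the standard estimate $\sum_l4^{sl}\|(P_l-P_{l-1})f\|_{L_2}^2\le C\|f\|_{H^s}^2$. Taking tensor products, we get $\sum_{\mathbf l}4^{s|\mathbf l|_1}\|P^\Delta_{\mathbf l}\hat f\|_{L_2}^2\le C$. Proposition 3 then yields $A\le C2^{-2sL}$. For $s=2$, the bound $\|P^\Delta_{\mathbf l}\hat f\|_{L_2}\le C4^{-|\mathbf l|_1}$ gives $A\le C2^{-4L}L^{m-1}$.

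**Sampling error.** Linear splines of mesh width $2^{-l}$ satisfy $\|f\|_\infty^2\le C2^l\|f\|_{L_2}^2$. Christoffel functions multiply under tensor products and add under orthogonal sums. With $q=0$ we therefore have

$$N\le K\le C\sum_{|\mathbf l|_1\le L+m-1}2^{|\mathbf l|_1}\le C2^LL^{m-1}.$$

**Overall rate.** For $0<s<2$, fixed confidence and $n\ge C2^LL^m$, Theorem 8(b) gives

$$\mathscr E(f_{\mathscr Z_n,V_{h,b}})-\mathscr E(\hat f)\le C\Big(2^{-2sL}+\frac{2^LL^{m-1}}n\Big).\tag{18}$$

The corresponding estimate [4, (48)] is restricted to the squared cost. Its second term is larger by a factor $2^{2L}$ and a logarithm.

**Balancing the overall error.** Take $L=L_*$ and $\delta=1/n$. Then $\theta^2\le C\varepsilon_n\log n\to0$, and $\varepsilon\le C\varepsilon_n$ in Theorem 8(b). For $0<s<2$ and large $n$, we obtain with probability at least $1-1/n$

$$\mathscr E(f_{\mathscr Z_n,V_{h,b}})-\mathscr E(\hat f)\le C\Big(\frac{(\log n)^{m-1}}n\Big)^{\frac{2s}{2s+1}}.\tag{19}$$

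This includes $s\le1/2$, where $KN=o(n)$ fails. For $s=2$, the choice $2^{5L}\asymp n$ gives $n^{-4/5}(\log n)^{m-1}$. For linear growth and $0<s<2$ we may drop (6) altogether. Theorem 8(a) with $\beta=0$ and Proposition 3 then give the rate $\sqrt{\varepsilon_n}$.

A standard hypercube argument shows that (19) is optimal for each of our costs.

PROPOSITION 10. *Let $s>0$, let $\psi$ satisfy (1), and let $\rho_T$ be the Lebesgue measure on $[0,1]^m$. There are $r,B,c>0$, depending on $\psi,m,s$, with the following property. For large $n$ and every estimator $f_n$, there is a $\rho$ satisfying (6) and $\|\hat f\|_{H^s_{\rm mix}}\le1$ such that $\mathbb P[\mathscr A(f_n)\ge c\varepsilon_n]\ge c$.*

*Proof.* Let $2a$ exceed the length of the set of minimizers of $\psi$. Let $p_0(\xi):=a^{-1}\cos^2(\pi\xi/2a)$ on $[-a,a]$, and let $u_0$ minimize the $C^2$ function $Q:=\psi*p_0$. Then $Q''(u_0)>0$. Otherwise $\psi$ would be affine on $(u_0-a,u_0+a)$ with slope $Q'(u_0)=0$, contrary to the choice of $a$. For $\|f\|_\infty\le1$, the data $\mathbf x=f(\mathbf t)-u_0+\xi$ with independent $\xi\sim p_0$ are thus bounded, satisfy (6), and have $\hat f=f$.

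Take sufficiently smooth, compactly supported orthonormal wavelets. There are $M\asymp2^{L_*}L_*^{m-1}$ tensor products $\phi_j$ with level sum $L_*$ and support in the open cube. For $\mathbf z\in\{\pm1\}^M$, let $f_{\mathbf z}:=c'n^{-1/2}\sum_jz_j\phi_j$. For small $c'$ and large $n$,

$$\|f_{\mathbf z}\|_{H^s_{\rm mix}}^2\le Cc'^24^{sL_*}M/n\le1,\qquad\|f_{\mathbf z}\|_\infty\le Cn^{-1/2}2^{L_*/2}L_*^{m-1}\le1.$$

Since $\sqrt{p_0}\in H^1(\mathbb R)$, neighboring sign vectors have squared Hellinger distance at most $Cc'^2/n$ per sample. By Assouad's lemma [25, Theorem 2.12], every estimator of $\mathbf z$ gets at least $cM$ signs wrong in expectation for some $\mathbf z$. As there are only $M$ signs, it gets at least $cM/2$ of them wrong with probability at least $c/2$.

Apply this to the signs of the wavelet coefficients of $\tilde f_n$, the truncation of $f_n$ to $[-1,1]$. On the above event,

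$$cc'^2M/(2n)\le\|\tilde f_n-f_{\mathbf z}\|_2^2\le4\sigma(f_n)^2\le4B\mathscr A(f_n).\qquad∎$$

### 5.2. Fourier polynomials on hyperbolic crosses

Let $T$ be the $m$-torus, and let $V_h$ consist of the real trigonometric polynomials with frequencies satisfying $\prod_j\max(|k_j|,1)\le2^L$. Then $N\asymp2^LL^{m-1}$.

**Discretization error and sampling error.** For $b\ge c(h)\|\hat f\|_2$, Parseval's identity and Proposition 3 give $A\le C2^{-2sL}$ for every $s>0$. With $q=0$ we have $K\le CN$.

**Overall rate.** Hence (18) and (19) hold for all $s>0$. The functions in Proposition 10 extend periodically, so (19) is optimal here as well.

**Balancing the overall error by the radius.** Theorem 8 also permits levels far above $L_*$. Let $0<s\le1$, $L\ge L_*$ and

$$b:=C_42^{(1-s)L_*},\qquad q(f):=4^{-L_*}\|f\|_{H^1_{\rm mix}}^2.$$

For a suitable constant $C_4$, the ball $V_{h,b}$ contains the Fourier sum of $\hat f$ of level $L_*$. Moreover, $\zeta=4^{-L_*}b^2\le C\varepsilon_n$, so $A\le C\varepsilon_n$. Summation over dyadic shells gives

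$$N_q\le K\le C\sum_{\mathbf k\in\mathbb Z^m}\Big(1+4^{-L_*}\prod_j(1+k_j^2)\Big)^{-1}\le C2^{L_*}L_*^{m-1}.$$

For $\delta=1/n$ we get $\theta^2\le C\varepsilon_n(L+\log n)$. Thus (19) holds for every level $L_*\le L\le c/\varepsilon_n$. The radius is then independent of the mesh width, and $N$ may grow faster than any power of $n$.

## 6. Concluding remarks

We have shown that regression with convex costs on discretized function spaces attains fast rates without M-boundedness. For regular growth of at most quadratic order, it needs the same sample size $K\log N$ as least squares. For growth of order $p>2$, the required sample size is $K^{p/2}$ up to a logarithm. The estimator of [4] attains the minimax rate on hyperbolic crosses for all $s>0$ and on piecewise linear sparse grids for $0<s<2$.

Our estimates concern the regression functional. They control $\sigma(f_{\mathscr Z_n,W})$, but they do not assert uniform convergence. We do not know whether the second term in Theorem 8(b) and the choice in Theorem 8(c) are optimal. Costs which violate (1), such as those of exponential growth, are not covered.
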